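\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\Mod}{\mathrm{Mod}(\vec{\C})}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\dead}{\mathsf{dead}}
\newcommand{\live}{\mathsf{live}}
\newcommand{\Ag}{\mathbf{I}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\SLKvr}{\ensuremath{\mathbb{LKV}^r}}
\newcommand{\PSPACE}{\textbf{PSPACE}}
\newcommand{\ax}[1]{\texttt{#1}}
\newcommand{\Vbot}{\ensuremath{\texttt{V}\bot}}
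\newcommand{\Vor}{\ensuremath{\texttt{V}{\lor}}}

\begin{document}

\title{Knowing what on transitive frames: a reduction to modal logic
for subframe and bounded-width classes, and an undecidable class of depth three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The logic of ``conditionally knowing what'' has been axiomatized on S5 models
and on arbitrary Kripke models. Ding asked for a method that would handle
other model classes. We give one for every class of transitive frames that
is closed under subframes, or is closed under cofinal subframes and
ultrapowers, or has bounded width, or has depth at most two. Finitely many
independent agents may each have their own such class. A satisfiable formula
of length $n$ then needs only $2^{O(n\log n)}$ values, even when it needs
infinitely many worlds. It follows that the knowing-what logic is determined
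by the underlying modal logic, is polynomial-time equivalent to it, and
inherits its finite model property. For S4.2 and S4.3 we also give finite,
strongly complete axiom systems. The reduction does not extend to all
transitive classes: there is a decidable Sahlqvist logic of depth three whose
knowing-what logic is undecidable, and there is a class closed under cofinal
subframes on which a satisfiable formula needs infinitely many values.
\end{abstract}

\section{Introduction}

Epistemic logic has no single agreed class of models. Computer scientists
mostly use S5. Lenzen \cite{Lenzen} and Stalnaker \cite{Stalnaker} argue for
S4.2, and S4.3 and S4.4 have also been proposed. Provability and time lead to
further classes. The accessibility relation is transitive in all these cases,
and for ``knowing that'' the theory of transitive frames treats them in large
families. The best-known families are Fine's logics of finite width
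\cite{Fine74}, his subframe logics \cite{Fine85}, and Zakharyaschev's cofinal
subframe logics \cite{Zakh}.

No such theory seems to exist for ``knowing what''. Plaza \cite{Plaza}
introduced an operator for knowing the value of a name. Wang and Fan
\cite{WF13,WF14} introduced its conditional version $\nabla_i(\phi,d)$, read
``given $\phi$, agent $i$ knows what $d$ is'', and axiomatized it over S5.
Ding \cite{Ding} axiomatized it over arbitrary models and proved that
satisfiability there is \PSPACE-complete. Gu and Wang \cite{GW} recast that
logic as a normal modal logic with a binary diamond. Later papers enrich the
language over S5, with dependence \cite{Baltag}, group knowledge \cite{BS} or
arithmetic \cite{HWang}. In his conclusion, Ding asks for a general form of
completeness proof for special model classes. He also warns that the
partitions on which his decision procedure rests may be specific to the class
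of all models.

The difficulty is that $\nabla_i(\phi,d)$ means
$\exists x\,\Box_i(\phi\to d=x)$, so it compares values at different worlds.
On a tree, values can be chosen independently on different branches. But
directedness, linearity and bounded width do not survive unravelling.
Filtration is also obstructed, since two worlds that satisfy the same formulas
may have to carry different values.

In this paper we shrink the set of values instead of the set of worlds. Call
a class of transitive frames \emph{tame} if it satisfies at least one of the
following conditions:
\begin{enumerate}
\item[(a)] it is closed under subframes;
\item[(b)] it is closed under cofinal subframes and ultrapowers;
\item[(c)] it has bounded width;
\item[(d)] it has depth at most two.
\end{enumerate}
This covers continuum many logics. Among them are all subframe logics and all
elementary cofinal subframe logics above K4, and the logic of every class of
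linear orders. We show that on tame classes a satisfiable formula of length $n$
has a model whose values are strings of $O(n\log n)$ bits
(Theorem~\ref{thm.values}). To know such a value is to know each of its bits,
and this can be said with boxes alone. So we obtain a uniform completeness
theorem relative to the underlying modal logic (Theorem~\ref{thm.general}),
and the two logics have the same complexity, whatever that complexity is
(Theorem~\ref{thm.complexity}). The uniform theorem uses a translation rule.
For S4.2 and S4.3 we replace that rule by finitely many axiom schemas
(Theorem~\ref{thm.axioms}).

The hypotheses matter. Without ultrapowers, (b) no longer gives finitely many
values (Theorem~\ref{thm.infinite}). Thus Fine's finite model theorem for
subframe logics extends to knowing what, while Zakharyaschev's theorem for
cofinal subframe logics does not extend in full. Moreover, on an elementary
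class of depth three, adding $\nabla$ turns a decidable logic into an
undecidable one (Theorem~\ref{thm.undecidable}).

Several of our tools are borrowed. Selecting witnesses by descending rank
follows Fine and Zakharyaschev. Lemma~\ref{lem.kernel} adapts the sunflower
argument of Erd\H{o}s and Rado \cite{ER}. Lemma~\ref{lem.split} is the
splitting into two cofinal sets familiar from the McKinsey axiom \cite{vB}.
Agents are combined as in the theory of fusions \cite{KW,FS}, and coding a
finite set of values by bits is folklore.

Section~2 fixes the language and the model classes. Section~3 bounds the
number of values. Section~4 treats completeness, and Section~5 treats
complexity and the two counterexamples. Section~6 lists what remains open.

\section{Preliminaries}

We use the notation of \cite{Ding}. Fix countably infinite sets $\mathbf{P}$
of proposition letters and $\D$ of names, and a finite set $\Ag$ of agents.
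Formulas are given by
$$\phi ::= \top\mid p\mid\lnot\phi\mid(\phi\land\phi)\mid\Box_i\phi
\mid\nabla_i(\phi,d),$$
with the usual abbreviations. A formula without $\nabla$ is called
\emph{modal}. The length of $\phi$ is $|\phi|$.

A model is $\M=\langle S,O,\{\to_i\mid i\in\Ag\},V,V_\D\rangle$, where
$\langle S,\{\to_i\},V\rangle$ is a Kripke model, $O$ is a non-empty set of
values, and $V_\D:\D\times S\to O$. We write $d(s)$ for $V_\D(d,s)$. The
modal clauses are
$$\begin{array}{|lll|}
\hline
\M,s\vDash\Box_i\phi &\Leftrightarrow& \M,t\vDash\phi\text{ whenever }s\to_i t\\
\M,s\vDash\nabla_i(\phi,d)&\Leftrightarrow&
d\text{ is constant on }\{t\mid s\to_i t\text{ and }\M,t\vDash\phi\}\\
\hline
\end{array}$$
The system \SLKvr\ of \cite{Ding} is multi-agent K with replacement of
equivalents and the following schemas from \cite{WF14}:
$$\begin{array}{ll}
\ax{DISTV}&\Box_i(\phi\to\psi)\to(\nabla_i(\psi,d)\to\nabla_i(\phi,d))\\
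\Vbot&\nabla_i(\bot,d)\\
\Vor&\Diamond_i(\phi\land\psi)\land\nabla_i(\phi,d)\land\nabla_i(\psi,d)
\to\nabla_i(\phi\lor\psi,d)
\end{array}$$

Let $(W,R)$ be a transitive frame. We say that $w$ \emph{sees} $u$ if $wRu$.
We write $R(w)$ for the set of points that $w$ sees, and $w\le u$ if $w=u$ or
$wRu$. A \emph{subframe} is a non-empty $G\subseteq W$ with the restricted
relation. It is \emph{cofinal} if, whenever $g\in G$ sees $w$, there is
$g'\in G$ with $w\le g'$. The subframe \emph{generated} by $r$ is
$\{u\mid r\le u\}$; it is cofinal, and $r$ is its \emph{root}. The frame has
\emph{width} at most $k$ if no point-generated subframe contains $k+1$
pairwise $\le$-incomparable points. It has \emph{depth} at most $k$ if there
are no $w_0,\dots,w_k$ such that, for each $m<k$, $w_m$ sees $w_{m+1}$ and
$w_{m+1}$ does not see $w_m$.

By a \emph{frame class} we mean a non-empty class of transitive frames closed
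under isomorphism and point-generated subframes. These two closures do not
affect validity. Tameness is as defined in the introduction, with one bound
for the whole class in (c). For example, the frames of K4, S4, S4.3, S4.4, S5,
GL and Grz satisfy (a), and those of KD4, KD45, S4.1 and S4.2 satisfy (b).

\begin{definition}
Let $\vec{\C}=(\C_i)_{i\in\Ag}$ be frame classes. Then $\Mod$ is the class of
models in which every $\to_i$ is transitive and every point-generated subframe
of $(S,\to_i)$ belongs to $\C_i$.
\end{definition}

Write $\Log(\C_i)$ for the modal logic of $\C_i$, and $\Log(\vec{\C})$ for the
set of modal formulas valid on $\Mod$. We use the following known facts.
\begin{itemize}
\item $\Log(\vec{\C})$ is the fusion of the logics $\Log(\C_i)$. It has the
finite model property if they all do, and it is decidable if they all are
\cite{KW,FS}.
\item The logic of a class of transitive frames closed under cofinal subframes
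has the finite model property \cite{Fine85,Zakh}; see \cite[Ch.~11]{CZ}.
\item The logic of a class of transitive frames of bounded depth has the
finite model property \cite{Segerberg}.
\end{itemize}

\section{Values}

We first work with one relation and replace formulas by sets of points.

\begin{definition}
A \emph{valued frame} is a transitive frame $(W,R)$ with a root $r$, a list of
$n\ge1$ \emph{tests} $(P_1,d_1),\dots,(P_n,d_n)$, where $P_j\subseteq W$ and
$d_j$ is a name, and a function $d:W\to O$ for each name $d$ in the list.

The \emph{status} of a test $(P,d)$ at $w$ is $\min(2,|d[R(w)\cap P]|)$. If it
is $1$, the unique element of $d[R(w)\cap P]$ is \emph{known} at $w$ through
that test. A \emph{witness} for the test at $w$ is a subset of $R(w)\cap P$
on which $d$ is injective and whose size is the status. The \emph{profile} of
$w$ is the list of the $n$ statuses, and the \emph{rank} $\rk(w)\le2n$ is
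their sum.
\end{definition}

If $w\le u$ then $R(u)\subseteq R(w)$, so no status increases from $w$ to $u$.
Put
$$Z(w)=\{z\mid w\le z\text{ and }\rk(z)=\rk(w)\}.$$
Every $z\in Z(w)$ has the same profile as $w$. The same values are known at
$z$ and at $w$ through the same tests, and a witness at $z$ is a witness
at $w$.

Our aim is to reduce the number of values without changing profiles. Merging
values never raises a status, so the task is to keep enough values apart.

\subsection{Subframes}

Witnesses need witnesses of their own, and in a transitive frame this process
need not stop. The pairs of values that it asks us to keep apart may form a
graph of infinite chromatic number. The next lemma lets us choose each witness
so that, outside a small fixed set, its values have not been used before.

\begin{lemma}\label{lem.kernel}
Let $(Z,\le)$ be a non-empty preorder. For $z\in Z$ let $\mathcal{F}_z$ be a
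non-empty family of sets of size at most $m$, with
$\mathcal{F}_{z'}\subseteq\mathcal{F}_z$ whenever $z\le z'$. Then there are
$z_0\in Z$ and a set $K$ with $|K|\le m$ such that, for every $z\ge z_0$ and
every finite set $B$, some $X\in\mathcal{F}_z$ satisfies $X\cap B\subseteq K$.
\end{lemma}
\begin{proof}
Call $K$ \emph{persistent} if there is $z_0$ such that $\mathcal{F}_z$
contains a superset of $K$ for all $z\ge z_0$. The empty set is persistent,
and persistent sets have size at most $m$. Take a largest one, $K$, with its
point $z_0$.

Let $z\ge z_0$ and let $B$ be finite. For $b\in B\setminus K$ the set
$K\cup\{b\}$ is not persistent. So above any point there is one whose family
contains no superset of $K\cup\{b\}$, and this remains true further up. Moving
up once for each such $b$, we reach a point $z'\ge z$ where it holds for all
of them. Take $X\in\mathcal{F}_{z'}\subseteq\mathcal{F}_z$ with
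$K\subseteq X$. Then $X$ contains no element of $B\setminus K$.
\end{proof}

\begin{proposition}\label{prop.subframe}
Let $N=2(3n)^{2n+1}$. Every valued frame has a subframe $G\ni r$ and a map
$c:O\to\{1,\dots,N\}$ such that, after restricting to $G$ and replacing each
$d$ by $c\circ d$, every point of $G$ has its original profile.
\end{proposition}
\begin{proof}
Let $\val(u)$ be the set of values of the names at $u$, so $|\val(u)|\le n$.
By induction on $\rk(w)$ we define a point $w^*\in Z(w)$ and a set
$K(w)\subseteq O$ with
$$n+|K(w)|\le(3n)^{\rk(w)+1}.$$
For $U\subseteq R(w)$ put
$$X_w(U)=\bigcup_{u\in U}\val(u)\ \cup
\bigcup_{u\in U,\ \rk(u)<\rk(w)}K(u).$$
The property we require is:
\begin{itemize}
\item[$(*)$] for every $z\in Z(w)$ with $w^*\le z$, every test and every
finite $B\subseteq O$, there is a witness $U$ for that test at $z$ with
$X_w(U)\cap B\subseteq K(w)$.
\end{itemize}
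If $\rk(w)=0$, all witnesses are empty, and we take $w^*=w$ and
$K(w)=\emptyset$. Otherwise fix a test, and for $z\in Z(w)$ let
$\mathcal{F}_z$ consist of the sets $X_w(U)$ with $U$ a witness at $z$. These
families are non-empty and decrease along $Z(w)$. Their members have size at
most $2(3n)^{\rk(w)}$. Apply Lemma~\ref{lem.kernel} to the $n$ tests in turn,
each time in the part of $Z(w)$ above the point last obtained. Let $w^*$ be
the final point and $K(w)$ the union of the $n$ sets. Then $(*)$ holds, and
$n+2n(3n)^{\rk(w)}\le(3n)^{\rk(w)+1}$.

We now build $G$ and $c$ in stages. At each stage $c$ is defined on a finite
set, and finitely many pairs $(x,w)$ are \emph{active}. For every active pair,
\begin{itemize}
\item $c$ is defined and injective on $K(w)$;
\item either $x=w$, or $x\in Z(w)$ and $w^*\le x$.
\end{itemize}
At the start we colour $K(r)$ injectively and activate $(r,r)$.

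A stage serves one active pair $(x,w)$ and one test. Put $z=w^*$ if $x=w$, and
$z=x$ otherwise. Apply $(*)$ with $B$ the current domain of $c$. The witness
$U$ at $z$ so obtained is also a witness at $x$. The elements of $X_w(U)$ that
are already coloured lie in $K(w)$, so their colours are distinct. Since
$|X_w(U)|\le N$, we can extend $c$ to be defined and injective on $X_w(U)$.
For each $u\in U$, activate $(u,w)$ if $\rk(u)=\rk(w)$, and activate $(u,u)$
otherwise. In the first case $u\in Z(w)$ and $w^*\le u$. In the second case
$K(u)\subseteq X_w(U)$. So both conditions are maintained.

Arrange $\omega$ stages so that every pair ever activated is served for every
test. Let $G$ be the set of first components of these pairs, and give colour
$1$ to all values that are still uncoloured. Restricting and merging cannot
raise a status. No status falls either, since each $x\in G$ has, for each
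test, a witness inside $G$ whose values have distinct colours.
\end{proof}

\subsection{Width, depth and cofinal subframes}

In the remaining cases we may delete few points or none. We compensate by
splitting values as well as merging them.

\begin{lemma}\label{lem.split}
If $R$ is transitive on $Y$, there is $c:Y\to\{0,1,2\}$ such that, whenever
$y$ sees a point other than itself, $c$ is not constant on $\{y\}\cup R(y)$.
\end{lemma}
\begin{proof}
Let $M$ be the set of points that see no other point. Let $Y'$ be the set of
points outside $M$ that see no point of $M$. It is closed under $R$. By Zorn's
lemma, take a maximal pair of disjoint sets $Q_0,Q_1\subseteq Y'$ such that
every point of $Q_0\cup Q_1$ sees a point of $Q_0$ and a point of $Q_1$.

Suppose that $y\in Y'$ sees no point of $Q_0\cup Q_1$. Choose
$y_0Ry_1Ry_2\cdots$ in $R(y)$ with $y_m\ne y_{m+1}$ for all $m$. If these
points are all distinct, add the even ones to $Q_0$ and the odd ones to $Q_1$.
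If some $y_m$ occurs again later, then $y_m$ and $y_{m+1}$ see each other and
themselves, and we add one of them to each set. Both cases contradict
maximality. So every point of $Y'$ sees a point of $Q_0\cup Q_1$, and hence
points of both sets. Give colour $2$ to $M$, colour $1$ to $Q_1$, and colour
$0$ to everything else.
\end{proof}

In a valued frame, let $\Top$ be the set of points $w$ all of whose successors
have rank $\rk(w)$. It is closed under $R$. It is also cofinal, because a
point of least rank among those $\ge w$ belongs to $\Top$.

\begin{lemma}\label{lem.recolour}
Let $A\subseteq O$ be finite. Suppose that for every $w\notin\Top$ and every
test $(P,d)$:
\begin{enumerate}
\item[(1)] if the status at $w$ is $1$, the known value is in $A$;
\item[(2)] if the status at $w$ is $2$, there are $u,v\in R(w)\cap P$ with
$d(u)\ne d(v)$ such that $d(u)\in A$ or $uRv$.
\end{enumerate}
Then the names can be reinterpreted on the same frame, with at most
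$|A|+n+3^n$ values, so that no profile changes.
\end{lemma}
\begin{proof}
Condition (2) also holds for $w\in\Top$. Indeed, the status is still $2$ at
any $u\in R(w)\cap P$, so $u$ sees a point of $P$ with a value other than
$d(u)$.

The new set of values is the disjoint union of $A$, $\{1,\dots,n\}$ and
$\{0,1,2\}^n$. Define $d'(u)$ by the first clause that applies.
\begin{itemize}
\item If $d(u)\in A$, then $d'(u)=d(u)$.
\item If $u\in\Top$ and $d(u)$ is known at $u$, then $d'(u)$ is the least
index of a test through which it is known there.
\item Otherwise call $u$ \emph{$d$-free}, and put
$d'(u)=(c_1(u),\dots,c_n(u))$.
\end{itemize}
Here $c_j$ is given by Lemma~\ref{lem.split} on the set $Y_j$ of $d_j$-free
points of $P_j$, and is $0$ elsewhere.

Consider the test $(P,d)=(P_j,d_j)$ at a point $w$. Status $0$ is unaffected.
Suppose that the status is $1$, with known value $a$. If $a\in A$, all points
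of $R(w)\cap P$ keep this value. If not, then $w\in\Top$ by (1). The
successors of $w$ then lie in $\Top$ and know the same values through the same
tests as $w$. So all points of $R(w)\cap P$ receive the same index.

Suppose that the status is $2$, and take $u,v$ as in (2). If $d(u)$ or $d(v)$
is in $A$, then $d'(u)\ne d'(v)$. So assume that neither is, whence $uRv$. If
exactly one of $u,v$ is $d$-free, their new values are of different kinds. If
neither is $d$-free, then $u\in\Top$, so $u$ and $v$ know the same values
through the same tests, and their different values receive different indices.
If both are $d$-free, then $c_j$ is not constant on
$\{u\}\cup(R(u)\cap Y_j)$, which is a set of $d$-free points of $R(w)\cap P$.
In every case the status remains $2$.
\end{proof}

\begin{proposition}\label{prop.width}
On a valued frame of width at most $k$, the names can be reinterpreted with at
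most $2nk+n+3^n$ values so that no profile changes. On a valued frame of depth
at most two, $2n+3^n$ values suffice.
\end{proposition}
\begin{proof}
Suppose that the width is at most $k$. For each test $(P,d)$, put into $A$
\begin{itemize}
\item every value known anywhere through that test;
\item every value $d(u)$ such that $u\in P$ and $u$ sees no point of $P$ with
a different value of $d$.
\end{itemize}
In each of the two items, points that contribute different values are
incomparable. Hence $|A|\le2nk$. Condition (1) of Lemma~\ref{lem.recolour} is
immediate. For (2), take any $u\in R(w)\cap P$. Either $u$ sees a suitable
$v$, or $d(u)\in A$ and any $v\in R(w)\cap P$ with another value will do.

Suppose that the depth is at most two. A point that is seen by all its
successors lies in $\Top$. Any other point $w$ equals $r$ or sees $r$, so
$R(w)=R(r)$. Thus (1) and (2) hold if $A$ contains one element of
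$d[R(r)\cap P]$ for each test for which this set is non-empty.
\end{proof}

\begin{proposition}\label{prop.cofinal}
Take the ultrapower of a valued frame, regarded as a two-sorted structure, by
a non-principal ultrafilter on $\N$. It has a cofinal subframe $G\ni r$ on
which the names can be reinterpreted, with at most $(4n)^{2n}+n+3^n$ values,
so that every point of $G$ has the profile it had in the ultrapower.
\end{proposition}
\begin{proof}
We work in the ultrapower. It is transitive, has root $r$, and is
$\omega_1$-saturated. By induction on $\rk(w)$ we construct a set of points
$G_w\ni w$ and a set of values $A_w$, with $|A_w|\le(4n)^{\rk(w)}$, such that
for every $x\in G_w$ and every test $(P,d)$:
\begin{itemize}
\item if the status at $x$ is $1$, then $G_w$ meets $R(x)\cap P$ and the known
value is in $A_w$;
\item if it is $2$, there are $u,v\in G_w\cap R(x)\cap P$ with $d(u)\ne d(v)$
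such that $d(u)\in A_w$ or $uRv$.
\end{itemize}
For rank $0$ take $G_w=\{w\}$ and $A_w=\emptyset$.

Let $\rk(w)>0$ and $Z=Z(w)$. The \emph{inner status} of $(P,d)$ at $z\in Z$ is
$\min(2,|d[R(z)\cap P\cap Z]|)$. Choose $z_0\in Z$ at which the sum of the
inner statuses is least. Each test then has one and the same inner status at
all points of $Z$ above $z_0$. Build a sequence $z_0\le z_1\le\cdots$ in $Z$
by serving each test $(P,d)$ infinitely often, as follows.
\begin{itemize}
\item For inner status $0$, repeat the current point.
\item For inner status $1$, take one $R$-step to a point of $P\cap Z$.
\item For inner status $2$, take two consecutive $R$-steps to points of
$P\cap Z$ with different values of $d$.
\end{itemize}
Profiles are first-order properties, so $Z$ is definable from $w$. By
saturation there is $z_\infty\in Z$ with $z_m\le z_\infty$ for all $m$.

For each test $(P,d)$ of inner status at most $1$, choose a witness at
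$z_\infty$ and put the $d$-values of its points into $A_w$. For each chosen
point $u$ of rank less than $\rk(w)$, put $A_u$ into $A_w$ as well. Let $G_w$
consist of $w$, all the $z_m$, and the sets $G_u$ for these $u$. Then
$$|A_w|\le2n\big(1+(4n)^{\rk(w)-1}\big)\le(4n)^{\rk(w)}.$$

Points of the sets $G_u$ meet the requirements by induction. Let $x$ be $w$ or
some $z_m$. For a test of inner status $2$, a later pair of steps in the
sequence supplies $u$ and $v$ with $uRv$. For any other test, the chosen
witness at $z_\infty$ is a witness at $x$, and its values are in $A_w$. Its
points of smaller rank lie in $G_w$. If it has a point $u$ of rank $\rk(w)$,
then $u\in R(z_0)\cap P\cap Z$. So the inner status is $1$, and every point of
the sequence chosen for this test has the value $d(u)$. We replace $u$ by one
of these points that $x$ sees. This completes the induction.

Let $G=G_r\cup\Top$, which is cofinal. Points of $G_r$ have witnesses in $G$,
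and points of $\Top$ keep all their successors. So restricting to $G$
preserves profiles. Every point of $\Top$ therefore lies in the corresponding
set computed in $G$. Now Lemma~\ref{lem.recolour} applies to $G$ with $A=A_r$.
\end{proof}

\subsection{Several agents}

\begin{theorem}\label{thm.values}
Let every $\C_i$ be tame. There is an integer $c\ge2$ such that every formula
$\phi$ satisfiable in $\Mod$ is satisfiable in a model of $\Mod$ with at most
$(c|\phi|)^{c|\phi|}$ values.
\end{theorem}
\begin{proof}
Let $\M\in\Mod$ and $\M,s_0\vDash\phi$. Write $\|\psi\|$ for the truth set of
$\psi$ in $\M$, and fix a name $d_0$. Take a test $(\|\psi\|,d)$ for each
subformula $\nabla_j(\psi,d)$ of $\phi$, and a test $(\|\lnot\psi\|,d_0)$ for
each subformula $\Box_j\psi$. There are $n\le|\phi|$ tests. If $n=0$, one
value suffices, so let $n\ge1$.

For a world $s$ and an agent $i$, the subframe of $(S,\to_i)$ generated by $s$
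is a valued frame in $\C_i$. Apply Proposition~\ref{prop.subframe} to it in
case (a), Proposition~\ref{prop.cofinal} in case (b), and
Proposition~\ref{prop.width} in cases (c) and (d). We obtain a valued frame
$F(s,i)$ whose frame is in $\C_i$. For a suitable $c$ depending only on
$\vec{\C}$, its values can be taken in a fixed set $O'$ of size
$(c|\phi|)^{c|\phi|}$.

There is a map $h:F(s,i)\to S$ that sends the root to $s$ and preserves both
the profile, computed in $\M$ with $\to_i$, and membership and non-membership
in each test set. In cases (a), (c) and (d) it is the inclusion. In case (b),
these data about a point are expressed by one first-order formula. So by
\L o\'s's theorem each point of the ultrapower shares them with some original
point.

We build a model $\M'$ together with a map $h$ into $\M$. Start with one
world, mapped to $s_0$, with arbitrary values in $O'$. Whenever a world $w$
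does not yet belong to an $i$-component, attach a fresh copy of $F(h(w),i)$ as
its $i$-component, identifying the root with $w$. In that copy, permute $O'$
separately for each name so that the values at the root are those already
given to $w$. This changes no status. After $\omega$ rounds, every world lies
in exactly one $i$-component for each $i$. Let $\to_i$ be the union of the
relations of the $i$-components. Then $\M'\in\Mod$. Make $p$ true at $w$ iff
it is true at $h(w)$, and interpret the unused names arbitrarily in $O'$.

By induction on subformulas $\chi$ of $\phi$, we have $\M',w\vDash\chi$ iff
$\M,h(w)\vDash\chi$. For the modal steps, the induction hypothesis identifies
the test sets of the $i$-component of $w$ with truth sets in $\M'$. Then
$\Box_i\psi$ says that its test has status $0$, and $\nabla_i(\psi,d)$ says
that its test has status at most $1$. Both statements are preserved in both
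directions by $h$.
\end{proof}

\section{Completeness}

\subsection{Tame classes}

Fix $\phi$ and $b\ge1$. Take fresh letters $x_{d,1},\dots,x_{d,b}$ for each
name $d$ in $\phi$, and a fresh letter $y_o$ for each occurrence $o$ of a
subformula $\nabla_i(\psi,d)$. For an occurrence $\chi$ of a subformula,
obtain $\chi^-$ by replacing each outermost such occurrence $o$ in $\chi$ by
$$\bigwedge_{l=1}^{b}
\big(\Box_i(y_o\to x_{d,l})\lor\Box_i(y_o\to\lnot x_{d,l})\big).$$
The \emph{path} of an occurrence is the list of the agents of the operators
$\Box$ and $\nabla$ in whose scope it lies, outermost first. If
$o=\nabla_i(\psi,d)$ has path $i_1,\dots,i_m$, put
$$\delta_o=\Box_{i_1}\cdots\Box_{i_m}\Box_i(y_o\leftrightarrow\psi^-).$$
Finally let $\sigma_b(\phi)=\phi^-\land\bigwedge_o\delta_o$. This modal
formula can be computed in time polynomial in $|\phi|+b$.

\begin{lemma}\label{lem.bits}
On any frame, $\phi$ is satisfiable with at most $2^b$ values iff
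$\sigma_b(\phi)$ is satisfiable.
\end{lemma}
\begin{proof}
Identify interpretations of $d$ in $\{0,1\}^b$ with valuations of
$x_{d,1},\dots,x_{d,b}$. The conjunction that replaces $o$ is then equivalent
to $\nabla_i(y_o,d)$. Suppose that $\phi$ holds at $s$. For each
$o=\nabla_i(\psi,d)$ give $y_o$ the truth set of $\psi$. Then every $\chi$
agrees with $\chi^-$ everywhere, and $\sigma_b(\phi)$ holds at $s$.
Conversely, suppose that $\sigma_b(\phi)$ holds at $s$. By induction, using
$\delta_o$ at the occurrence $o$, every $\chi$ agrees with $\chi^-$ at all
worlds reached from $s$ along the path of $\chi$. So $\phi$ holds at $s$.
\end{proof}

With $c$ from Theorem~\ref{thm.values}, let $\sigma(\phi)=\sigma_b(\phi)$ for
$b=c|\phi|\lceil\log_2(c|\phi|)\rceil$.

\begin{theorem}\label{thm.general}
Let every $\C_i$ be tame, and let $L=\Log(\vec{\C})$.
\begin{enumerate}
\item A formula $\phi$ is valid on $\Mod$ iff $\lnot\sigma(\lnot\phi)\in L$.
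So any axiomatization of $L$, with the rule ``from $\lnot\sigma(\lnot\phi)$
infer $\phi$'', is sound and weakly complete for $\Mod$.
\item Tame classes with the same modal logic have the same knowing-what logic.
\item Suppose that every $\Log(\C_i)$ has the finite model property, as it
does in cases (a), (b) and (d). Then the formulas valid on $\Mod$ are exactly
those valid on the finite frames of $L$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm.values} and Lemma~\ref{lem.bits}, the following are
equivalent: $\phi$ is satisfiable in $\Mod$; $\sigma(\phi)$ is $L$-consistent;
$\sigma_b(\phi)$ is $L$-consistent for some $b$. This gives 1 and 2. Under the
hypothesis of 3, $L$ has the finite model property. The last condition then
says that some $\sigma_b(\phi)$ is satisfiable on a finite frame of $L$. On a
finite frame the names in $\phi$ take only finitely many values. So by
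Lemma~\ref{lem.bits} this holds iff $\phi$ is satisfiable on such a frame.
\end{proof}

\subsection{S4.2 and S4.3}

For these two epistemic logics the translation rule can be avoided. Their
frames are the preorders in which any two successors of a point have a common
successor (S4.2), or are comparable (S4.3). Within this subsection we write
$\Box$ for $\Box_i$ and $\nabla\phi$ for $\nabla_i(\phi,d)$. Consider the
schemas
$$\begin{array}{ll}
\ax{V4}&\nabla\phi\to\Box\nabla\phi\\
\ax{V3}&\nabla(\phi\land\nabla\phi)\\
\ax{V2}&\nabla(\phi\land\Box\Diamond\phi\land\nabla\phi)\\
\ax{VJ}&\nabla\phi\land\nabla\psi\land
\Diamond(\Diamond\phi\land\Diamond\psi\land\nabla(\phi\lor\psi))
\to\nabla(\phi\lor\psi)\\
\ax{VR}&\nabla\phi\to
\nabla\big(\phi\lor(\psi\land\Diamond\phi\land\nabla(\phi\lor\psi))\big)
\end{array}$$
Assign S4.2 or S4.3 to each agent. The system $\mathbb{S}$ extends \SLKvr\ by
the modal axioms of each agent's logic, together with \ax{V4} and \ax{V3} for
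each S4.3 agent, and \ax{V4}, \ax{V2}, \ax{VJ} and \ax{VR} for each S4.2
agent.

For maximal consistent sets, let $sRt$ mean that
$\{\phi\mid\Box\phi\in s\}\subseteq t$. For $u,v\in R(s)$, let $u\approx_s v$
mean that $\nabla\chi\in s$ for some $\chi\in u\cap v$. This relation is
symmetric, and it is transitive by \Vor. It need not be reflexive. The next
lemma is essentially the existence lemma of \cite{Ding,GW}.

\begin{lemma}\label{lem.pair}
$\nabla\psi\in s$ iff $u\approx_s v$ for all $u,v\in R(s)$ that contain
$\psi$.
\end{lemma}
\begin{proof}
Only the direction from right to left needs proof. If no member of $R(s)$
contains $\psi$, use \Vbot\ and \ax{DISTV}. Otherwise fix one, $u$. For each
$v\in R(s)$ containing $\psi$, choose $\chi_v\in u\cap v$ with
$\nabla\chi_v\in s$. No member of $R(s)$ contains $\psi$ together with all the
$\lnot\chi_v$. Hence $\Box(\psi\to\chi_1\lor\dots\lor\chi_m)\in s$ for finitely
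many of these formulas. They all belong to $u$, so repeated use of \Vor\ gives
$\nabla(\chi_1\lor\dots\lor\chi_m)\in s$. Now apply \ax{DISTV}.
\end{proof}

\begin{theorem}\label{thm.axioms}
$\mathbb{S}$ is sound and strongly complete for the models in which each
agent's frame is a frame of the logic assigned to that agent.
\end{theorem}
\begin{proof}
Transitivity validates \ax{V4} and \ax{VJ}. For \ax{VR}, a successor that
satisfies the second disjunct sees itself and a $\phi$-world, and so has the
value of that world. For \ax{V3}, of two successors satisfying
$\phi\land\nabla\phi$, one sees both. For \ax{V2}, two successors satisfying
the condition see a common $\phi$-world, and both have its value.

For completeness, fix an agent and a maximal consistent set $r$. It suffices
to build a rooted frame of the right kind, with values, whose worlds are
labelled by maximal consistent sets, with $r$ at the root, such that:
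\begin{itemize}
\item $\Box\psi$ is in a label iff $\psi$ is in the labels of all successors;
\item $\nabla\psi$ is in a label iff $d$ is constant on the successors whose
labels contain $\psi$.
\end{itemize}
Such frames can be glued as in Theorem~\ref{thm.values}, over a large enough
set of values, and the truth lemma follows by induction. The frames below do
not depend on $d$, so we treat one name. The first requirement is the usual
existence lemma. By \ax{V4},
\begin{itemize}
\item[(E1)] if $sRt$, $u,v\in R(t)$ and $u\approx_s v$, then $u\approx_t v$.
\end{itemize}

\textbf{Case S4.3.} The preorder on $R(r)$ is linear. Suppose that $t\in R(r)$
and that $u\approx_t v$ through $\chi$. Then $\chi\land\nabla\chi\in u\cap v$
by \ax{V4}, so $u\approx_r v$ by \ax{V3}. With (E1), this shows that
$\approx_t$ is the restriction of $\approx_r$ to $R(t)$. Take the worlds
$R(r)\times\{0,1\}$, ordered and labelled by the first coordinate. The value
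of $(u,e)$ is the $\approx_r$-class of $u$ if $u\approx_r u$, and a value used
nowhere else otherwise. If $u\approx_r v$, all copies of $u$ and $v$ have the
same value. If not, $(u,0)$ and $(v,1)$ have different values.
Lemma~\ref{lem.pair} now gives the second requirement.

\textbf{Case S4.2.} We need three more facts. Let $sRt$ and $u,v\in R(t)$.
\begin{itemize}
\item[(E2)] If $u\approx_s u$, $v\approx_s v$ and $u\approx_t v$, then
$u\approx_s v$.

Take $\phi\in u$, $\psi\in v$ and $\chi\in u\cap v$ with
$\nabla\phi,\nabla\psi\in s$ and $\nabla\chi\in t$. Apply \ax{VJ} to
$\phi\land\chi$ and $\psi\land\chi$, using \ax{DISTV}.
\item[(E3)] If $u\approx_s u$ and $t\approx_t u$, then $t\approx_s u$.

Take $\phi\in u$ and $\psi\in t\cap u$ with $\nabla\phi\in s$ and
$\nabla\psi\in t$. Apply \ax{VR} to $\phi\land\psi$ and $\psi$. The condition
in its conclusion belongs to both $t$ and $u$.
\end{itemize}
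The preorder on $R(r)$ is directed, so $\Omega=\bigcap_{s\in R(r)}R(s)$ is
non-empty by compactness. Also $R(u)=\Omega$ for $u\in\Omega$.
\begin{itemize}
\item[(E4)] All the relations $\approx_s$ with $s\in R(r)$ agree on $\Omega$.

If $u,v\in\Omega$ and $u\approx_s v$ through $\chi$, then
$\chi\land\Box\Diamond\chi\land\nabla\chi\in u\cap v$, and \ax{V2} applies.
\end{itemize}

Take the tree with root labelled $r$ in which a node labelled $s$ has two
children labelled $t$ for each $t\in R(s)$. Order it reflexively and
transitively, and put the cluster $\Omega\times\{0,1\}$ above all its nodes.
This is an S4.2 frame.

Give each node $\alpha$, labelled $s$, an injection $g_\alpha$ from the
$\approx_s$-classes to values. At the root it is arbitrary. Let $\beta$ be a
child of $\alpha$ labelled $t$. A $\approx_t$-class that contains some $u$
with $u\approx_s u$ inherits the value $g_\alpha([u]_s)$. This is well defined
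by (E2) and injective by (E1). The other classes receive distinct new values,
introduced at $\beta$ alone. The value of $d$ at a node $\beta$ labelled $t$
is $g_\beta([t]_t)$ if $t\approx_t t$, and new otherwise. Its value at $(u,e)$
is $g_{\mathrm{root}}([u]_r)$ if $u\approx_r u$, and new otherwise.

Let $\alpha$ be labelled $s$. If $\alpha$ sees a world labelled $u$ with
$u\approx_s u$, that world has value $g_\alpha([u]_s)$. For a tree node, (E1)
shows that the value of the class of $u$ is inherited along the path from
$\alpha$. For a world of the top cluster, (E4) shows that it is inherited
along the path from the root to $\alpha$. So $\nabla\psi\in s$ makes $d$
constant on the successors of $\alpha$ whose labels contain $\psi$.

If $\nabla\psi\notin s$, Lemma~\ref{lem.pair} gives $u,v\in R(s)$ containing
$\psi$ with $u\not\approx_s v$. Take distinct children of $\alpha$ labelled
$u$ and $v$. If $u\approx_s u$ and $v\approx_s v$, their values differ because
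$g_\alpha$ is injective. If, say, $u\not\approx_s u$, then by (E3) the value
of that child is not inherited. It is therefore new, and again the values
differ. At the top cluster, (E4) lets us argue as for S4.3.
\end{proof}

\section{Complexity}

\subsection{Tame classes}

\begin{theorem}\label{thm.complexity}
Let every $\C_i$ be tame. Satisfiability of knowing-what formulas in $\Mod$
and satisfiability of modal formulas in $\Mod$ are equivalent under
polynomial-time many-one reductions. In particular, the former is decidable if
every $\Log(\C_i)$ is decidable.
\end{theorem}
\begin{proof}
One reduction is the inclusion of languages. The other is $\sigma$, by
Theorem~\ref{thm.values} and Lemma~\ref{lem.bits}.
\end{proof}

Known bounds for modal logics now carry over. With one agent, knowing-what
satisfiability is \PSPACE-complete on the frames of S4.2 \cite{Shap} and on
those of GL and Grz \cite[Ch.~18]{CZ}. It is \textbf{NP}-complete on every
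non-empty class of linear preorders \cite{Spaan}. The multi-agent S5 case,
left open in \cite{Ding}, is another instance, and is \PSPACE-complete for two
or more agents by \cite{HM}.

\subsection{Limits of the reduction}

From now on there is one agent. Let $\dead=\Box\bot$ and
$\live=\lnot\dead\land\lnot\Diamond\dead$. We call points dead or live
accordingly.

\begin{theorem}\label{thm.infinite}
There are a frame class $\C$ closed under cofinal subframes and a formula that
is satisfiable on $\C$, but only with infinitely many values. This formula is
not satisfiable on any finite frame of $\Log(\C)$.
\end{theorem}
\begin{proof}
Let $F$ have points $w_j,e_j,c_j^0,c_j^1,z_j$ for $j\in\N$, and points
$t_{jl}^0,t_{jl}^1$ for distinct $j,l\in\N$. Its relation is the transitive
closure of
\begin{gather*}
w_j\to w_{j+1},\qquad w_j\to e_j,\qquad
e_j\to c_j^\varepsilon\to z_j\quad(\varepsilon=0,1),\\
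c_j^0\to t_{jl}^0,\qquad c_l^1\to t_{jl}^1,\qquad
t_{jl}^0\to t_{jl}^1\to t_{jl}^0 .
\end{gather*}
Let $\C$ consist of the copies of the cofinal subframes of $F$. It is closed
under cofinal subframes. Put
$$\mathsf{c}=\Diamond\dead\land\lnot\Diamond^2\dead,\qquad
\mathsf{e}=\Diamond^2\dead\land\lnot\Diamond^3\dead,\qquad
\mathsf{w}=\Diamond^3\dead .$$
Let $\theta=\mathsf{w}\land\eta\land\Box\eta$, where $\eta$ is the conjunction
of
$$\begin{array}{ll}
\mathsf{w}\to\Diamond\mathsf{w}\land\Diamond\mathsf{e},&
\mathsf{e}\to\Diamond(\mathsf{c}\land q)\land\Diamond(\mathsf{c}\land\lnot q),\\
\mathsf{c}\land q\to\nabla(\dead\lor p,d),\qquad&
\mathsf{c}\land\lnot q\to\nabla(\dead\lor\lnot p,d),\\
\multicolumn{2}{l}{\live\to\Diamond p\land\Diamond\lnot p\land\lnot\nabla(\top,d).}
\end{array}$$
On $F$, make $q$ true exactly at the $c_j^0$ and $p$ exactly at the
$t_{jl}^0$. Put $d(z_j)=d(t_{jl}^0)=j$ and $d(t_{jl}^1)=l$. Then $\theta$
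holds at $w_0$.

Now let $\theta$ hold in a model on a cofinal subframe $G$. We may assume that
$G$ is generated by the point where $\theta$ holds, so $\eta$ holds
throughout. By cofinality, $G$ contains each $z_j$ that one of its points
sees, and meets each cluster $\{t_{jl}^0,t_{jl}^1\}$ that one of its points
sees. So the dead points of $G$ are its points $z_j$, and the live ones are
its points $t_{jl}^\varepsilon$.

Only points $w_j$ can satisfy $\mathsf{w}$. By the first conjunct, infinitely
many do, and hence all the $w_j$ in $G$ do. So only points $e_j$ satisfy
$\mathsf{e}$, and infinitely many do. For each such $j$, both $c_j^0$ and
$c_j^1$ are in $G$, and they disagree on $q$. Take an infinite set $J$ of
these indices on which the truth value of $q$ at $c_j^0$ is constant.

Let $j,l\in J$ be distinct. Then $c_j^0$ and $c_l^1$ disagree on $q$, and both
see the cluster $\{t_{jl}^0,t_{jl}^1\}$. By the last conjunct, both points of
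the cluster are in $G$, they disagree on $p$, and their values differ. By the
third and fourth conjuncts, one has the value $d(z_j)$ and the other has the
value $d(z_l)$. Thus the values $d(z_j)$ for $j\in J$ are pairwise distinct.

By Lemma~\ref{lem.bits}, every $\lnot\sigma_b(\theta)$ therefore belongs to
$\Log(\C)$. The same lemma shows that $\theta$ has no model on a finite frame
of this logic.
\end{proof}

The next example shows that (b) needs closure under cofinal subframes, and
that the bound in (d) is exact. Let $\Lambda$ be the extension of K4 by
$$\begin{array}{ll}
\ax{B1}&\lnot\Diamond^3\dead\\
\ax{B2}&\live\land p\to\Box p\\
\ax{B3}&\Diamond^2\dead\land\Diamond(\dead\land p)\land\Diamond(\dead\land q)
\to\Diamond(\Diamond p\land\Diamond q\land\Box(p\lor q))\\
\ax{B4}&\Diamond^2\dead\land\Diamond(X\land p)
\to\Diamond(\Diamond p\land\Box(X\to p)\land\Diamond Y)
\end{array}$$
where $(X,Y)$ is $(\dead,\live)$ or $(\live,\dead)$. These are Sahlqvist
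formulas. On frames, \ax{B2} says that a live point sees only itself. The last
two axioms say the following about each point $r$ that satisfies
$\Diamond^2\dead$.
\begin{itemize}
\item For all dead $x,y\in R(r)$ there is $u\in R(r)$ with $R(u)=\{x,y\}$.
\item For every $X$-point $x\in R(r)$ there is $u\in R(r)$ that sees $x$, sees
no other $X$-point, and sees some $Y$-point.
\end{itemize}

\begin{theorem}\label{thm.undecidable}
The frames of $\Lambda$ form an elementary class of depth at most three, and
their modal logic $\Lambda$ is decidable. Satisfiability of knowing-what
formulas on these frames is undecidable, already with four names.
\end{theorem}
\begin{proof}
By Sahlqvist's theorem, the class is elementary and its logic is $\Lambda$. A
point that sees another point is neither dead nor live, so it sees a dead
point. By \ax{B1}, the depth is therefore at most three. So $\Lambda$ has the
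finite model property. Being finitely axiomatized, it is decidable.

We reduce from the following problem, which is undecidable \cite{Berger}.
Given a finite set $T$ and $H_1,H_2\subseteq T^2$, is there $f:\N^2\to T$ with
$f(m,n)\,H_1\,f(m+1,n)$ and $f(m,n)\,H_2\,f(m,n+1)$ for all $m,n$?

Use names $a_0,a_1,b_0,b_1$, a letter $q$, and one letter for each
\emph{label} $\lambda=(i,j,t)\in\{0,1\}^2\times T$. Let $\alpha_i$ be the
disjunction of the labels with first coordinate $i$, and $\beta_j$ the
disjunction of those with second coordinate $j$. Write $\nabla d$ for
$\nabla(\top,d)$. Let $\phi_T=\Diamond^2\dead\land\Box\zeta$, where $\zeta$
says that exactly one label is true and that the following hold for all
$\lambda=(i,j,t)$:
\begin{align}
&\Box(\dead\land\alpha_i)\land\nabla a_i\to\nabla a_{1-i},\qquad
\Box(\dead\land\beta_j)\land\nabla b_j\to\nabla b_{1-j},\label{f.next}\\
&\Box(\dead\land\alpha_i\land\beta_j)\land\nabla a_i\land\nabla b_j
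\to\textstyle\bigvee_{\lambda'}\Box\lambda',\label{f.tile}\\
&\Diamond\dead\land\Diamond\live\land\Box(\dead\to\lambda)\to
\Diamond(\live\land\lambda)\land\nabla a_0\land\nabla a_1\land\nabla b_0
\land\nabla b_1,\label{f.copy}\\
&\Diamond\dead\land\Diamond\live\land
\big(\Box(\live\to\lambda\land q)\lor\Box(\live\to\lambda\land\lnot q)\big)
\to\mathsf{right}_\lambda\land\mathsf{up}_\lambda.\label{f.step}
\end{align}
Here
\begin{align*}
\mathsf{right}_\lambda&=
\Diamond\big(\dead\land\textstyle\bigvee_{tH_1t'}(1-i,j,t')\big)
\land\nabla(\beta_j,a_{1-i})\land\nabla(\beta_j,b_j),\\
\mathsf{up}_\lambda&=
\Diamond\big(\dead\land\textstyle\bigvee_{tH_2t'}(i,1-j,t')\big)
\land\nabla(\alpha_i,b_{1-j})\land\nabla(\alpha_i,a_i).
\end{align*}

Suppose that $f$ is a tiling. For each $(m,n)$ take a dead point $x_{mn}$ and
two points $y_{mn}^0,y_{mn}^1$, each of which sees only itself. Give all three
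the label $(m\bmod2,\,n\bmod2,\,f(m,n))$. At all three, let $a_i$ be the member
of $\{m,m+1\}$ of parity $i$, and let $b_j$ be the member of $\{n,n+1\}$ of
parity $j$. Make $q$ true exactly at the points $y_{mn}^1$. For each of the
following sets, add a point whose successors are exactly its members:
$$\{x_{mn},x_{m'n'}\},\qquad\{x_{mn},y_{mn}^0,y_{mn}^1\},\qquad
\{y_{mn}^\varepsilon,x_{m+1,n},x_{m,n+1}\}.$$
Sets of the first kind may be singletons. Finally add an irreflexive root that
sees all other points. Labels and values at the added points are arbitrary.

Only the root satisfies $\Diamond^2\dead$, and the frame validates $\Lambda$.
At dead points, the conclusions of (\ref{f.next}) and (\ref{f.tile}) hold
trivially. Among the other successors of the root, their antecedents can hold
only at points of the first kind. The antecedent of (\ref{f.copy}) can hold
only at points of the second kind, and that of (\ref{f.step}) only at points
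of the third kind. In each case the conclusion follows from the choice of
labels and values. So the root satisfies $\phi_T$.

Conversely, let $\phi_T$ hold at $r$ in a model on a frame of $\Lambda$. For a
dead $x\in R(r)$ with label $(i,j,t)$, call $t$ its tile and put
\begin{align*}
\col(x)&=(i,a_i(x)),&\col^+(x)&=(1-i,a_{1-i}(x)),\\
\row(x)&=(j,b_j(x)),&\row^+(x)&=(1-j,b_{1-j}(x)).
\end{align*}
Apply (\ref{f.next}) and (\ref{f.tile}) at the points supplied by \ax{B3}. It
follows that there are functions $h_1,h_2,\tau$ such that, for all such $x$,
$$\col^+(x)=h_1(\col(x)),\qquad\row^+(x)=h_2(\row(x)),$$
and the tile of $x$ is $\tau(\col(x),\row(x))$.

Fix such an $x$, with tile $t$. By \ax{B4} and (\ref{f.copy}), there is a live
$y\in R(r)$ with the same label and the same four values as $x$. By the other
instance of \ax{B4}, applied to $y$, and by (\ref{f.step}), there are dead
$x',x''\in R(r)$, with tiles $t',t''$, such that
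\begin{align*}
\col(x')&=\col^+(x),&\row(x')&=\row(x),&t&\,H_1\,t',\\
\col(x'')&=\col(x),&\row(x'')&=\row^+(x),&t&\,H_2\,t''.
\end{align*}
So the set of pairs $(\col(x),\row(x))$ is closed under applying $h_1$ to the
first coordinate and under applying $h_2$ to the second. It contains some pair
$(\gamma,\rho)$, since $r$ sees a dead point. Then
$f(m,n)=\tau(h_1^m(\gamma),h_2^n(\rho))$ is a tiling.
\end{proof}

\section{Conclusion}

On tame classes, the quantifier inside $\nabla$ can be replaced by a short
list of yes-or-no questions. Completeness, the finite model property and
complexity for knowing what then reduce to the same questions for knowing
that. This does not follow from transitivity alone: decidability transfers for
every transitive class of depth at most two, and can fail at depth three.

Our general completeness theorem uses a translation rule, and we have removed
that rule only for S4.2 and S4.3. We do not know whether every finitely
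axiomatizable subframe logic has a finitely axiomatizable knowing-what logic.

Theorem~\ref{thm.infinite} refutes the finite model property, but it does not
give undecidability. It remains open whether the knowing-what logic of every
finitely axiomatizable cofinal subframe logic is decidable. Both of our
counterexamples also rely on irreflexive points, so the boundary may lie
elsewhere for extensions of S4.

\begin{thebibliography}{99}
\bibitem{Baltag} A.~Baltag. To know is to know the value of a variable.
\emph{Advances in Modal Logic} 11, 135--155, 2016.
\bibitem{BS} A.~Baltag and S.~Smets. Group knowledge of hypothetical values.
arXiv:2511.22379, 2025.
\bibitem{vB} J.~van Benthem. Modal reduction principles.
\emph{Journal of Symbolic Logic} 41, 1976.
\bibitem{Berger} R.~Berger. The undecidability of the domino problem.
\emph{Memoirs of the American Mathematical Society} 66, 1966.
\bibitem{CZ} A.~Chagrov and M.~Zakharyaschev. \emph{Modal Logic}.
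Oxford University Press, 1997.
\bibitem{Ding} Y.~Ding. Axiomatization and complexity of modal logic with
knowing-what operator on model class K. arXiv:1609.07684, 2016.
\bibitem{ER} P.~Erd\H{o}s and R.~Rado. Intersection theorems for systems of
sets. \emph{Journal of the London Mathematical Society} 35, 1960.
\bibitem{Fine74} K.~Fine. Logics containing K4. Part I.
\emph{Journal of Symbolic Logic} 39, 1974.
\bibitem{Fine85} K.~Fine. Logics containing K4. Part II.
\emph{Journal of Symbolic Logic} 50, 1985.
\bibitem{FS} K.~Fine and G.~Schurz. Transfer theorems for multimodal logics.
In \emph{Logic and Reality}, Oxford University Press, 1996.
\bibitem{GW} T.~Gu and Y.~Wang. ``Knowing value'' logic as a normal modal
logic. \emph{Advances in Modal Logic} 11, 362--381, 2016.
\bibitem{HM} J.~Halpern and Y.~Moses. A guide to completeness and complexity
for modal logics of knowledge and belief. \emph{Artificial Intelligence} 54,
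1992.
\bibitem{KW} M.~Kracht and F.~Wolter. Properties of independently
axiomatizable bimodal logics. \emph{Journal of Symbolic Logic} 56, 1991.
\bibitem{Lenzen} W.~Lenzen. Recent work in epistemic logic.
\emph{Acta Philosophica Fennica} 30, 1978.
\bibitem{Plaza} J.~Plaza. Logics of public communications. In
\emph{Proceedings of the 4th International Symposium on Methodologies for
Intelligent Systems}, 1989.
\bibitem{Segerberg} K.~Segerberg. \emph{An Essay in Classical Modal Logic}.
Uppsala, 1971.
\bibitem{Shap} I.~Shapirovsky. On PSPACE-decidability in transitive modal
logic. \emph{Advances in Modal Logic} 5, 2005.
\bibitem{Spaan} E.~Spaan. \emph{Complexity of Modal Logics}. PhD thesis,
University of Amsterdam, 1993.
\bibitem{Stalnaker} R.~Stalnaker. On logics of knowledge and belief.
\emph{Philosophical Studies} 128, 2006.
\bibitem{HWang} H.~Wang. Knowing-value logic with successor arithmetic.
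arXiv:2606.31891, 2026.
\bibitem{WF13} Y.~Wang and J.~Fan. Knowing that, knowing what, and public
communication: public announcement logic with Kv operators. In
\emph{Proceedings of IJCAI}, 2013.
\bibitem{WF14} Y.~Wang and J.~Fan. Conditionally knowing what.
\emph{Advances in Modal Logic} 10, 2014.
\bibitem{Zakh} M.~Zakharyaschev. Canonical formulas for K4. Part II: cofinal
subframe logics. \emph{Journal of Symbolic Logic} 61, 1996.
\end{thebibliography}

\end{document}
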